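# ON A RANDOMIZED METHOD FASTER THAN GRADIENT DESCENT FOR STATIONARY POINTS OF QUASI-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a quasi-convex function on $\mathbb R^d$ with $L$-Lipschitz gradient and $F(x_0)-\inf F\le\Delta$, where $L$ and $\Delta$ are known. We give a randomized method that uses values and gradients and finds a point with $\|F'(x)\|\le\varepsilon$. Up to logarithms, its expected number of evaluations is $O((L\Delta/\varepsilon^2)^{10/11})$, independently of $d$. Thus quasi-convexity alone is enough to beat the worst-case order $\varepsilon^{-2}$ of gradient descent. For gradients that are Hölder continuous with exponent $\nu<1$, we give a deterministic method with $O(\varepsilon^{-2})$ evaluations. Deterministic methods without function values need order $\varepsilon^{-1-1/\nu}$ on the same class.

*2020 Mathematics Subject Classification:* 65K05, 90C26, 90C60.

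*Key words and phrases:* unconstrained optimization, quasi-convex function, unidimensional search, function values, complexity.

## 1. Introduction

The subject of this paper is the approximate solution of

$$F'(x)=0,\tag{1.1}$$

where $F:\mathbb R^d\to\mathbb R$ is differentiable and $F'$ is its gradient. We call $x$ an *$\varepsilon$-solution* if $\|F'(x)\|\le\varepsilon$ in the Euclidean norm. One *evaluation* returns the exact pair $F(x),F'(x)$.

For $d=1$, the secant method solves (1.1) from derivatives alone. Kahya and Chen [10] brought in function values through the iteration

$$x_{n+1}=x_n-\frac{F'(x_n)}{A_n},\qquad A_n=\frac{2}{x_n-x_{n-1}}\Big(F'(x_n)-\frac{F(x_n)-F(x_{n-1})}{x_n-x_{n-1}}\Big).$$

Argyros [1] studied its local and semi-local convergence, motivated by the use of unidimensional searches inside multidimensional methods. In this iteration the values improve the error constant but leave the order unchanged. We ask whether function values and unidimensional searches can lower the *exponent* in the cost of solving (1.1), from a distant initial point and in any dimension.

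We work with the classical hypothesis of unidimensional search, unimodality on every line. In other words, $F$ is *quasi-convex*: all its sublevel sets are convex. We also assume that, for some $\nu\in(0,1]$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y,\tag{1.2}$$

$$F(x_0)-\inf F\le\Delta.\tag{1.3}$$

The constants in all hypotheses are known to the methods.

For $\nu=1$, gradient descent needs $O(L\Delta/\varepsilon^2)$ evaluations. Without quasi-convexity this cannot be improved in high dimension, even by randomized methods with function values [4]. For convex functions the order is $\sqrt{L\Delta}/\varepsilon$, up to a logarithm [5]. Acceleration is also known for quasar-convex functions [8, 15], but that class does not contain the quasi-convex functions. For quasi-convex functions the standard tool is the normalized gradient method [7, 11, 13], whose guarantees concern the value of $F$. We know of no earlier dimension-free bound better than $L\Delta/\varepsilon^2$ for (1.1) on this class. For $d=1$, a large gap between methods with and without function values was found by Chewi, Bubeck and Salim [6] and extended by Zhou and Suzuki [17].

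We prove the following for quasi-convex $F$. All bounds are independent of $d$.

- For $\nu=1$, a randomized method finds an $\varepsilon$-solution with $O((L\Delta/\varepsilon^2)^{10/11})$ expected evaluations, up to logarithms (Theorem 2.5). This is the main result.
- For $\nu=1$, suppose that a global error bound or the Polyak–Łojasiewicz inequality also holds, with constant $\mu$. Then each halving of the error costs $O((L/\mu)^{10/11})$ expected evaluations, up to logarithms (Corollary 2.6).
- For $\nu<1$, a deterministic method needs $O(\varepsilon^{-2})$ evaluations, while every deterministic method that sees only $F'$ needs order $\varepsilon^{-1-1/\nu}$ (Theorem 2.7). The upper bound is new. The lower bound comes from [6, 17].

The main method selects, at random, a half-space containing the current sublevel set. It places a point $c$ far outside this half-space. With probability at least $1/2$, the distance from $c$ to the sublevel sets can then grow only a little before we pass below the minimum of $F$ on a given ball. The method alternates gradient steps with projections of $c$ onto the current sublevel set. Smoothness forces the distance to grow, so there are few rounds. The projections are computed by unidimensional searches on function values.

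Section 2 contains the methods and their analysis. Two worked examples follow in Section 3.

## 2. Convergence analysis

Let $\bar U(x,r)$ be the closed ball with center $x$ and radius $r$. Constants in $O(\cdot)$ depend only on $\nu$. Throughout, $F$ is quasi-convex and satisfies (1.2). Put

$$h=\Big(\frac{\varepsilon}{2L}\Big)^{1/\nu},\qquad f(x)=\frac{2}{\varepsilon h}F(x_0+hx).$$

Then $f'$ has Hölder constant $1$, so

$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\frac{\|y-x\|^{1+\nu}}{1+\nu}.\tag{2.1}$$

Our task is to find $x$ with $\|f'(x)\|\le2$. **Every procedure below halts, with success, as soon as it evaluates such a point.** We may therefore assume that $\|f'(x)\|>2$ at all evaluated points. At such points we write

$$m(x)=-f'(x)/\|f'(x)\|.$$

If $f(w)\le f(x)$, then $f\le f(x)$ on the segment $[x,w]$. Hence

$$f(w)\le f(x)\quad\Longrightarrow\quad\langle m(x),w-x\rangle\ge0.\tag{2.2}$$

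We call the move from $x$ to $x+m(x)$ a *unit step*. By (2.1),

$$f(x+m(x))\le f(x)-\|f'(x)\|+\frac1{1+\nu}<f(x)-1.\tag{2.3}$$

The first lemma is the standard estimate for the normalized gradient method [13].

**LEMMA 2.1.** *Let $\Pi$ be the projection onto $\bar U(y,r)$ and let $\rho=r/\sqrt N$. Define $x_1=y$ and $x_{i+1}=\Pi(x_i+\rho\,m(x_i))$. Then*

$$\frac1N\sum_{i=1}^N\langle m(x_i),w-x_i\rangle\le\rho\quad\text{for each }w\in\bar U(y,r).\tag{2.4}$$

*Proof.* Sum the inequalities

$$\|x_{i+1}-w\|^2\le\|x_i-w\|^2-2\rho\langle m(x_i),w-x_i\rangle+\rho^2,$$

and use $\|x_1-w\|^2\le r^2=N\rho^2$. ∎

Next we project a point onto a sublevel set. Let $C=\{f\le v\}$, $c\in\mathbb R^d$ and $K\ge144$. A triple $(y,e,\ell)$ is *admissible* for $C$ if $y\in C$, $\|e\|=1$, and

$$\langle e,w-c\rangle\ge\ell\ \text{ for all }w\in C,\qquad \ell\ge K^2/2,\qquad\|y-c\|\le2K^2.$$

Such a triple satisfies $\ell\le\operatorname{dist}(c,C)\le\|y-c\|$. Its *gap* is $\|y-c\|-\ell$.

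The following procedure is in the spirit of geometric descent [2]. Accelerated methods over smooth convex sets are also developed in [12].

**LEMMA 2.2.** *Let $\nu=1$. From an admissible triple with gap at most $2K$, one can compute an admissible triple with gap at most $1$, or halt, within $O(K\log^2K)$ evaluations.*

*Proof.* Translate so that $c=0$. Suppose that the gap $\eta$ lies in $(1,2K]$. We shall reduce it by at least $\eta/(144K)$ with $O(\log K)$ evaluations, without increasing $\|y\|$ or decreasing $\ell$. Repeating this $O(K\log K)$ times proves the lemma.

Set

$$z=(\ell+\eta/2)e,\qquad\theta=\tfrac16\sqrt{\eta/K},$$

so that $1/(36K)\le\theta^2\le1/18$. If $z\in C$, replace $y$ by $z$, which halves the gap.

Otherwise, bisect the segment $[y,z]$, comparing values of $f$ with $v$. The segment has length at most $4K^2$. So $O(\log K)$ evaluations give two of its points, $x\in C$ and $x'\notin C$, with $\|x-x'\|\le\theta$. Write $m=m(x)$, $m'=m(x')$ and $\hat x=x/\|x\|$. Since $\ell\le\langle e,x\rangle\le\|x\|\le\|y\|$ and $K\ge144$, we have

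$$\|m-m'\|\le\frac{2\|f'(x)-f'(x')\|}{\|f'(x)\|}\le\theta,\qquad\|\hat x-e\|^2\le\frac{2\eta}{\ell}\le\frac{4\eta}{K^2}\le\theta^2.\tag{2.5}$$

*Case 1: $\|m-\hat x\|\ge\theta$.* For $\|\xi\|\le1$, inequality (2.1) gives

$$f(x+m+\xi)-f(x)\le(1-\|f'(x)\|)(1+\langle m,\xi\rangle)\le0.$$

Thus $\bar U(x+m,1)\subseteq C$. Replace $y$ by the point of this ball nearest to $0$. Since $0\notin C$, that point has norm $\|x+m\|-1$. From

$$\|x+m\|^2=(\|x\|+1)^2-\|x\|\,\|m-\hat x\|^2$$

and $\|x\|\ge1$ we get

$$\|x+m\|-1\le\|x\|-\frac{\|x\|\theta^2}{2(\|x\|+1)}\le\|x\|-\frac{\theta^2}4 .$$

So the gap falls by at least $\theta^2/4=\eta/(144K)$.

*Case 2: $\|m-\hat x\|<\theta$.* By (2.5), $\|m'-e\|\le3\theta$. Hence $\beta:=\langle m',e\rangle\ge1-9\theta^2/2\ge3/4$, and we can write

$$m'=\beta(e+\xi),\qquad\xi\perp e,\qquad\|\xi\|\le3\theta/\beta\le4\theta .$$

Since $f(x')>v$, (2.2) gives $\langle m',w\rangle\ge\langle m',x'\rangle$ for all $w\in C$. In particular this holds for $w=y$. As $x'$ lies on $[y,z]$ and differs from $y$, it follows that $\langle m',x'\rangle\ge\langle m',z\rangle$. Therefore

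$$\langle e+\xi,w\rangle\ge\ell+\eta/2\quad\text{for all }w\in C.$$

Combine this inequality, with weight $\lambda=1/(2K)$, and $\langle e,w\rangle\ge\ell$, with weight $1-\lambda$. We obtain $\langle e^+,w\rangle\ge\ell^+$ on $C$, where

$$e^+=\frac{e+\lambda\xi}{\|e+\lambda\xi\|},\qquad\ell^+=\frac{\ell+\lambda\eta/2}{\sqrt{1+\lambda^2\|\xi\|^2}}.$$

Using $\ell+\lambda\eta/2\le2K^2$ and $\|\xi\|^2\le4\eta/(9K)$, we find

$$\ell^+\ge\ell+\frac{\lambda\eta}2-K^2\lambda^2\|\xi\|^2\ge\ell+\frac\eta{4K}-\frac\eta{9K}\ge\ell+\frac\eta{8K}.$$

Replace $(e,\ell)$ by $(e^+,\ell^+)$. ∎

The next lemma is the central step. It passes below the exact minimum over a ball of radius $r$ at a cost sublinear in $r$.

**LEMMA 2.3.** *Let $\nu=1$. There is an absolute constant $r_*$ with the following property. Given $y\in\mathbb R^d$, $r\ge r_*$ and $r^{-1/11}\le\gamma\le1$, a randomized procedure halts or returns a point $y^+\in\bar U(y,(1+\gamma)r)$. Every run uses*

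$$O\big(r^{10/11}(\gamma^{-2}+\log^3r)\big)$$

*evaluations. With probability at least $1/2$, the procedure halts or*

$$f(y^+)<\min_{\bar U(y,r)}f.\tag{2.6}$$

*Proof.* Translate so that $y=0$, and let $u$ minimize $f$ on $\bar U(0,r)$. Put

$$a=\lceil r^{4/11}\rceil,\qquad K=a^2,\qquad D=K^2,\qquad N=\Big\lceil\Big(\frac{8D}{\gamma r}\Big)^2\Big\rceil .$$

Choose $r_*$ so large that, for all permitted $r$ and $\gamma$,

$$a\ge12,\qquad r+2K+1\le D/2,\qquad 2r^2/D\le K,\qquad6K\le\gamma r.\tag{2.7}$$

*Step 1: choice of the distant point.* Compute $x_1,\dots,x_N$ as in Lemma 2.1. Here $N=O(\gamma^{-2}r^{10/11})$ and $8D\rho\le\gamma r^2$. Let $b$ be one of these points with least value, and put $v_0=f(b)$ and $C_0=\{f\le v_0\}$. Draw $i$ uniformly from $\{1,\dots,N\}$ and define

$$e_*=m(x_i),\qquad t=\langle e_*,x_i\rangle,\qquad c=-De_*,$$

$$\ell_*=D+t,\qquad H=\big(D^2+2Dt+(1+\gamma)r^2\big)^{1/2}.$$

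Since $|t|\le r$, we have $\ell_*\ge D/2$ and

$$0\le H-\ell_*\le\frac{H^2-\ell_*^2}{2\ell_*}\le\frac{2r^2}D\le K,\qquad H+K+1\le2D.\tag{2.8}$$

By (2.2), $\langle e_*,w\rangle\ge t$ for $w\in C_0$. Also, for every $w$,

$$\|w-c\|^2=\|w\|^2+2D\langle e_*,w\rangle+D^2.\tag{2.9}$$

Suppose that $w\in C_0$ and $\|w-c\|\le H+1$. Then (2.9) gives $\|w\|^2\le(1+\gamma)r^2+2H+1\le(1+\gamma)r^2+4K^2$. Thus

$$w\in C_0,\ \ \|w-c\|\le H+1\quad\Longrightarrow\quad\|w\|\le(1+\gamma/2)r+2K.\tag{2.10}$$

Both $u$ and $b$ belong to $C_0\cap\bar U(0,r)$. So the random numbers $\langle e_*,u\rangle-t$ and $\langle e_*,b\rangle-t$ are nonnegative, and by (2.4) their sum has mean at most $2\rho$. By Markov's inequality, both are at most $4\rho$ with probability at least $1/2$. In that event, (2.9) and $8D\rho\le\gamma r^2$ give

$$\|u-c\|\le H,\qquad\|b-c\|\le H.\tag{2.11}$$

*Step 2: the iteration.* If $\|b-c\|>H$, return $b$. Otherwise, by (2.8), the triple $(b,e_*,\ell_*)$ is admissible for $C_0$ and has gap at most $K$. Lemma 2.2 turns it into a triple $(p_0,e_0,\ell_0)$ with gap at most $1$. In particular, $\|p_0-c\|\le H+1$.

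For $k=1,2,\dots$, perform the following round.

1. Take $K$ consecutive unit steps from $p_{k-1}$, ending at $q_k$. Put $v_k=f(q_k)$ and $C_k=\{f\le v_k\}$.
2. Apply Lemma 2.2 to $C_k$ and $(q_k,e_{k-1},\ell_{k-1})$. Call the result $(p_k,e_k,\ell_k)$.
3. If $\|p_k-c\|>H+1$, return $y^+=q_k$.

The triple in item 2 is admissible, because $C_k\subseteq C_{k-1}$ and $\|q_k-c\|\le H+1+K\le2D$. Its gap is at most $K+1\le 2K$. By (2.10) applied to $p_{k-1}$, and by (2.7), a point returned in item 3 satisfies

$$\|q_k\|\le(1+\gamma/2)r+3K\le(1+\gamma)r .$$

Write $\sigma_k=\operatorname{dist}(c,C_k)$. This sequence is nondecreasing, and

$$\ell_*\le\sigma_k\le\|p_k-c\|\le\sigma_k+1.\tag{2.12}$$

If round $k$ returns a point, then $\sigma_k>H$. In the event (2.11) this gives $u\notin C_k$, which is (2.6).

*Step 3: the number of rounds.* Put $G_k=\|f'(p_k)\|$ and $\Gamma_k=G_k+a/2$. After $j$ unit steps from $p_{k-1}$, the gradient has norm at least $G_{k-1}-j$. By (2.3), the first $a$ steps of round $k$ therefore lower $f$ by at least $aG_{k-1}-a^2/2$. Each of the other $a^2-a$ steps lowers it by at least $3/2$. Since $f(p_{k-1})\le v_{k-1}$, we get

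$$v_{k-1}-v_k\ge aG_{k-1}+a^2-\tfrac32a\ge a\Gamma_{k-1}.\tag{2.13}$$

Call round $k$ *productive* if $\Gamma_k\le2\Gamma_{k-1}$. For such a round, move $p_k$ a distance $a/2$ towards $c$, and call the resulting point $w$. By (2.1) and (2.13),

$$f(w)\le v_k+\frac a2G_k+\frac{a^2}8\le v_k+\frac a2\Gamma_k\le v_k+a\Gamma_{k-1}\le v_{k-1}.$$

So $w\in C_{k-1}$, and (2.12) yields

$$\sigma_k-\sigma_{k-1}\ge a/2-1.\tag{2.14}$$

Consider the rounds that neither halt nor return. They satisfy $\sigma_k\le H+1$. By (2.8) and (2.14), the number of productive ones among them is at most

$$\frac{2r^2/D+1}{a/2-1}=O(r^{2/11}).$$

By (2.10), their points $p_k$ lie in $\bar U(0,2r)$, and so does $p_0$. Any two of the corresponding numbers $\Gamma_k$ differ by at most $4r$, and each is at least $6$. Their ratios are thus at most $1+r$. Hence any $\lceil\log_2(1+r)\rceil$ consecutive such rounds include a productive one.

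There are consequently $O(r^{2/11}\log r)$ rounds. Each uses $O(K\log^2K)=O(r^{8/11}\log^2r)$ evaluations. Adding the cost of Step 1 completes the proof. ∎

We now trap an $\varepsilon$-solution in a shrinking sequence of balls. Trapping arguments of this kind are used in fixed dimension in [3, 6, 9].

Let $T\ge2$ satisfy $f(0)-\inf f\le T$, and fix $\alpha\in(0,1)$. Define

$$\gamma_j=2^{-\alpha j/4},\qquad A=2\prod_{j\ge0}(1+\gamma_j)^2,\qquad J=\lfloor(1-\alpha)\log_2T\rfloor,$$

$$\delta_0=T,\qquad r_0=AT,\qquad\delta_{j+1}=\frac{1+\gamma_j}2\,\delta_j,\qquad r_{j+1}=\frac{r_j}{2+\gamma_j}.$$

The constant $A$ is finite and depends only on $\alpha$. The definitions give

$$2^{-j}T\le\delta_j\le r_j/2,\qquad r_j\le A2^{-j}T,\qquad T^\alpha\le2^{-J}T\le2T^\alpha.\tag{2.15}$$

The *outer method* starts at $y_0=0$. At stage $j=0,\dots,J-1$, a subroutine supplies a point $y^+$. We set $y_{j+1}=y^+$ if $f(y^+)\le f(y_j)-\delta_j/2$, and $y_{j+1}=y_j$ otherwise. At the end we take $\lfloor r_J\rfloor=O(T^\alpha)$ unit steps from $y_J$.

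Stage $j$ is *good* if

$$\|y^+-y_j\|\le(1+\gamma_j)r_{j+1},\qquad f(y^+)\le\min_{\bar U(y_j,r_{j+1})}f+\gamma_j\delta_j/2 .\tag{2.16}$$

**LEMMA 2.4.** *If stages $0,\dots,j-1$ are good, then*

$$f\ge f(y_j)-\delta_j\quad\text{on }\bar U(y_j,r_j).\tag{2.17}$$

*If all stages are good, the outer method halts.*

*Proof.* For $j=0$, (2.17) holds by the choice of $T$. Assume it for $j$, and let stage $j$ be good.

If $y^+$ is accepted, then $\bar U(y^+,r_{j+1})\subseteq\bar U(y_j,r_j)$. On this ball,

$$f\ge f(y_j)-\delta_j\ge f(y^+)-\delta_j/2\ge f(y^+)-\delta_{j+1}.$$

If $y^+$ is rejected, then (2.16) shows that, on $\bar U(y_j,r_{j+1})$,

$$f\ge f(y^+)-\gamma_j\delta_j/2>f(y_j)-\delta_{j+1}.$$

This proves (2.17).

The final unit steps stay in $\bar U(y_J,r_J)$. If the method did not halt, they would lower $f$ by more than $\lfloor r_J\rfloor\ge r_J/2\ge\delta_J$, by (2.3). This contradicts (2.17). ∎

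**THEOREM 2.5.** *Let $F:\mathbb R^d\to\mathbb R$ be quasi-convex and satisfy (1.2) with $\nu=1$. Suppose that one of the following holds:*

(a) $F(x_0)-\inf F\le\Delta$, *and* $Q=2+L\Delta/\varepsilon^2$;

(b) *$F$ has a global minimizer in $\bar U(x_0,R)$, and* $Q=2+LR/\varepsilon$.

*Then a randomized method, given $L$, $\varepsilon$ and $\Delta$ or $R$, finds an $\varepsilon$-solution of (1.1) with probability one. Its expected number of evaluations is*

$$O\big(Q^{10/11}\log^3Q\big),$$

*with an absolute implied constant.*

*Proof.* (a) We have $f(0)-\inf f\le4L\Delta/\varepsilon^2$. Take $\alpha=10/11$ and $T=\max\{4Q,r_*^{1/\alpha}\}$.

At stage $j$ of the outer method, run the procedure of Lemma 2.3 independently $j+2$ times, with $y=y_j$, $r=r_{j+1}$ and $\gamma=\gamma_j$. Let $y^+$ be the returned point of least value. The lemma applies, since (2.15) gives

$$r_{j+1}\ge T^\alpha\ge r_*,\qquad\gamma_j\ge T^{-\alpha(1-\alpha)/4}\ge r_{j+1}^{-1/11}.$$

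Conditionally on the past, the probability that stage $j$ neither halts nor is good is at most $2^{-j-2}$. By Lemma 2.4, the outer method halts with probability at least $1/2$. Its number of evaluations is always bounded by a constant multiple of

$$T^\alpha+\sum_{j\ge0}(j+2)(2^{-j}T)^\alpha\big(2^{\alpha j/2}+\log^3T\big)=O(T^\alpha\log^3T).$$

Repeat the outer method independently until it halts. The expected number of runs is at most two.

(b) The function $f$ has a global minimizer in $\bar U(0,2LR/\varepsilon)$. Apply Lemma 2.3 with $y=0$, $r=\max\{2Q,r_*\}$ and $\gamma=1$. Inequality (2.6) is now impossible, so the procedure halts with probability at least $1/2$. Repeat it until it does. ∎

**COROLLARY 2.6.** *Let $F$ be quasi-convex and satisfy (1.2) with $\nu=1$. Suppose that its set $X^*$ of global minimizers is nonempty. Let $\mu>0$ be known and put $\kappa=2+L/\mu$. In each of the following cases, the stated point can be found with $O(n\kappa^{10/11}\log^3\kappa)$ expected evaluations.*

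(a) *If (1.3) holds and $\|F'(x)\|^2\ge2\mu(F(x)-\min F)$ for all $x$: a point with $F(x)-\min F\le2^{-n}\Delta$.*

(b) *If $\operatorname{dist}(x_0,X^*)\le R$ and $\|F'(x)\|\ge\mu\operatorname{dist}(x,X^*)$ for all $x$: a point with $\operatorname{dist}(x,X^*)\le2^{-n}R$.*

*Proof.* Theorem 2.5(a) with $\varepsilon^2=\mu\Delta$ replaces $\Delta$ by $\Delta/2$. Theorem 2.5(b) with $\varepsilon=\mu R/2$ replaces $R$ by $R/2$. In both cases $Q\le2\kappa$. Restart $n$ times. ∎

For $\nu<1$, a polynomial gain from function values needs neither projections nor randomization.

**THEOREM 2.7.** *Let $0<\nu<1$. Consider the quasi-convex functions satisfying (1.2) and (1.3), and suppose that*

$$T:=\Delta L^{1/\nu}(2/\varepsilon)^{1+1/\nu}\ge2 .$$

(a) *In every dimension, a deterministic method using values and gradients finds an $\varepsilon$-solution within*

$$O\big(T^{2\nu/(1+\nu)}\big)=O\big((L\Delta^\nu)^{2/(1+\nu)}\varepsilon^{-2}\big)$$

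*evaluations.*

(b) *Already for $d=1$, a deterministic method that sees only $F'$ needs more than $T/(6\cdot3^{1/\nu})-1$ queries in the worst case. This also holds for $\nu=1$.*

*Proof.* Note that (1.3) is equivalent to $f(0)-\inf f\le T$.

(a) Run the outer method with $\alpha=2\nu/(1+\nu)$. At stage $j$ put

$$r=r_{j+1},\qquad s=\delta_j^{1/(1+\nu)},\qquad N=\lceil(6r/(\gamma_js))^2\rceil .$$

Apply Lemma 2.1 on $\bar U(y_j,r)$, so that $\rho\le\gamma_js/6$. Let $y^+$ be the iterate of least value. We show by induction that every stage is good.

Let $u$ minimize $f$ on $\bar U(y_j,r)$. By (2.15), $s\le\delta_j\le2\delta_{j+1}\le r$, and so $\bar U(u,s)\subseteq\bar U(y_j,r_j)$. By (2.17), $f\ge f(u)-s^{1+\nu}$ on $\bar U(u,s)$. Applying (2.1) to a step of length $s$ against the gradient at $u$, we get $\|f'(u)\|\le2s^\nu$.

By (2.4), some $i$ satisfies $\langle m(x_i),u-x_i\rangle\le\rho$. For each $\rho'>\rho$, (2.2) then shows that $f(x_i)<f(u-\rho'm(x_i))$. Letting $\rho'\downarrow\rho$ and using (2.1), we obtain

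$$f(y^+)\le f(u)+2s^\nu\rho+\rho^{1+\nu}\le f(u)+3s^\nu\rho\le f(u)+\gamma_j\delta_j/2 .$$

So the stage is good, and the method halts by Lemma 2.4. By (2.15), stage $j$ uses $O(\gamma_j^{-2}(2^{-j}T)^\alpha)$ evaluations. These bounds sum to $O(T^\alpha)$.

(b) We use the adversary of [6, 17]. Answer $f'=-3$ to each of $n$ queries. Let $S$ consist of the query points and the output. Choose $f$ with

$$f'(x)=-\max\{0,\ 3-\operatorname{dist}(x,S)^\nu\}.$$

This function is monotone, hence quasi-convex. Its derivative has Hölder constant $1$ and equals $-3$ on $S$. Moreover, $f(0)-\inf f\le6\cdot3^{1/\nu}(n+1)$. If this number is at most $T$, then $f$ belongs to the class and the method fails on it. ∎

**REMARK 2.8.** (a) The methods store $O(1)$ vectors and use $O(d)$ arithmetic operations per evaluation. In Lemma 2.3 the index $i$, which is the only random choice, can be drawn in advance.

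(b) Suppose that $F$ is strongly quasi-convex in the sense of Polyak [14]:

$$F(\lambda x+(1-\lambda)y)\le\max\{F(x),F(y)\}-\mu\lambda(1-\lambda)\|x-y\|^2\quad\text{for }\lambda\in[0,1].$$

Taking $y$ to be the minimizer $x^*$ and letting $\lambda\to1$ gives $\|F'(x)\|\ge\mu\|x-x^*\|$. So Corollary 2.6(b) covers such functions when the gradient is Lipschitz. Under the Polyak–Łojasiewicz inequality without quasi-convexity, linear dependence on $L/\mu$ is unavoidable for deterministic first-order methods [16].

(c) We do not claim that the exponent $10/11$ is optimal. For $\nu=1$, our results compare a randomized method with values to deterministic methods without them. We have not determined whether values alone, or randomization alone, can beat $\varepsilon^{-2}$ in that case.

## 3. Numerical examples

The two examples below are computed by hand and concern Lemma 2.3.

**EXAMPLE 3.1.** This example shows what a projection can gain. Let $d=2$ and

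$$f(s,t)=\tfrac12s^2-3t .$$

At the origin $f'=(0,-3)$, and every unit step from there lowers $f$ by exactly $3$.

Take $c=(12060,0)$. The point $p=(60,600)$ satisfies $f(p)=0$ and

$$f'(p)=(60,-3),\qquad c-p=200f'(p).$$

So $p$ is the projection of $c$ onto $\{f\le0\}$. It has the same value as the origin, but by (2.3) one unit step from $p$ lowers $f$ by more than $59.5$.

**EXAMPLE 3.2.** Let $r=10^{11}$ and $\gamma=1$. Then

$$a=10^4,\qquad K=10^8,\qquad D=10^{16},\qquad N=6.4\cdot10^{11},$$

and conditions (2.7) hold. Although the ball has radius $10^{11}$, the distance $\sigma_k$ can grow by at most $2\cdot10^6+1$ before the last round. A productive round raises it by at least $4999$, so at most $400$ productive rounds precede the last one.

Here $N$ still exceeds $r$. With the constants used above, the improvement in Theorem 2.5 is an asymptotic one.

## References

[1] I. K. Argyros, *On an iterative method for unconstrained optimization*, Appl. Math. (Warsaw) 42 (2015).

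[2] S. Bubeck, Y. T. Lee and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187.

[3] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, in: Conference on Learning Theory, 2020.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), 71–120.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Math. Program. 185 (2021), 315–355.

[6] S. Chewi, S. Bubeck and A. Salim, *On the complexity of finding stationary points of smooth functions in one dimension*, in: Algorithmic Learning Theory, 2023.

[7] E. Hazan, K. Y. Levy and S. Shalev-Shwartz, *Beyond convexity: stochastic quasi-convex optimization*, in: Advances in Neural Information Processing Systems 28, 2015.

[8] O. Hinder, A. Sidford and N. S. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, arXiv:1906.11985.

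[9] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in: Conference on Learning Theory, 2023.

[10] E. Kahya and J. Chen, *A modified secant method for unconstrained optimization*, Appl. Math. Comput. 186 (2007), 1000–1004.

[11] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Math. Program. 90 (2001), 1–25.

[12] N. Liu and B. Grimmer, *Gauges and accelerated optimization over smooth and/or strongly convex sets*, arXiv:2303.05037.

[13] Yu. E. Nesterov, *Minimization methods for nonsmooth convex and quasiconvex functions*, Ekonom. i Mat. Metody 20 (1984), 519–531.

[14] B. T. Polyak, *Existence theorems and convergence of minimizing sequences in extremum problems with restrictions*, Soviet Math. Dokl. 7 (1966), 72–75.

[15] J.-K. Wang and A. Wibisono, *Continuized acceleration for quasar convex functions in non-convex optimization*, arXiv:2302.07851.

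[16] P. Yue, C. Fang and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, in: Conference on Learning Theory, 2023.

[17] H. Zhou and T. Suzuki, *On the complexity of finding stationary points of p-th order Hölder smooth functions in one dimension*, arXiv:2610.16295.
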